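# A LOWER BOUND FOR INVERSE BARRIER PATH-FOLLOWING WITH FREELY VARYING RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Den Hertog, Roos and Terlaky associated with a linear program one path for each rank $r$ of the inverse barrier $\sum x_i^{-r}$, rank 0 giving the central path. We ask what is gained if the rank may be chosen with full knowledge of the data, and changed at will during the run.*

*In the worst case the gain is at most a constant factor. Fix a wide neighborhood of the union of all these paths. For $n\ge1000$, and $\ln(1/\epsilon)$ between a constant depending on the width and $2^{n/30}$, we construct one problem with at most $n$ variables on which every polygonal trajectory in this neighborhood needs $\Omega(\sqrt n\ln(1/\epsilon))$ segments to bring the duality gap from 2 to $\epsilon$. The neighborhood also contains the path of every differentiable convex barrier that has negative gradient and is symmetric in the variables. Self-concordance is not assumed. Chords of the central path attain the bound within a factor 10, including its dependence on the width.*

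*A second example, for $\epsilon\le1/n$ and final gap $\epsilon^{18}$, gives the same order for primal-dual trajectories that start at the all-one pair and stay near paths of finite rank.*

Keywords: Linear programming, interior point method, inverse barrier function, symmetric barrier, lower bound.

## 1. INTRODUCTION

A barrier method replaces the constraints $x_i\ge0$ of a linear program by a term in the objective, and follows the minimizers as the weight of this term tends to zero. For the logarithmic barrier these minimizers form the central path. Along it, $O(\sqrt n\ln(1/\epsilon))$ Newton steps reduce the duality gap by a factor $\epsilon$. See Renegar [14] and Gonzaga [9].

Den Hertog, Roos and Terlaky [6] extended this analysis to the inverse barriers $\sum x_i^{-r}$, which go back to Carroll [5]. Every rank $r$ has its own path, the $r$-path. These paths range from the central path at $r=0$ to a piecewise linear limit as $r\to\infty$. The short-step bound of [6], $O(\sqrt n\,(n/\epsilon)^{r/2}\ln(n/\epsilon))$, is best at $r=0$. However, the authors also observed in examples that paths of higher rank keep further from the boundary, and suggested that this might help on nearly degenerate problems.

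Worst-case results for each fixed rank cannot decide the matter, because a problem that is hard for one rank may be easy for another. Can the bound $\sqrt n\ln(1/\epsilon)$ be beaten by using the best rank for the problem at hand, or a new rank in every iteration?

Several lower bounds are known for the central path. Deza, Nematollahi and Terlaky [7] forced $\sqrt n$ iterations, up to logarithmic factors, with redundant Klee–Minty cubes; see also Mut and Terlaky [13]. Allamigeon, Benchimol, Gaubert and Joswig [1] forced exponentially many segments for very small $\epsilon$. Allamigeon, Gaubert and Vandame [3] extended this to all self-concordant barriers, and Zong, Lee and Yue [15] did so for short steps. The result closest to ours is [3]. It does not apply to positive ranks, for which the barrier parameter of self-concordance theory is infinite. In fact, after a scaling of the slacks in the example of [3], a single segment close to the $r$-path leads to the optimum (*see* Appendix A.1).

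In this paper we construct a problem that is hard for all ranks together. We use a set $\mathcal N(\gamma)$ that contains every strictly feasible $x$ for which, with some rank $r$ and some dual feasible $s>0$, the numbers $x_i^{r+1}s_i$ differ by a factor of at most $\gamma^2$. Suppose that $n\ge1000$, $\gamma\ge2$ and $16\ln(5\gamma^2)\le\ln(1/\epsilon)\le2^{n/30}$. On our problem, a polygonal line in $\mathcal N(\gamma)$ needs more than

$$K:=\frac{\ln(1/\epsilon)}{16\,\operatorname{arsinh}(2\gamma/\sqrt n)}\ \ge\ \frac{\sqrt n}{32\gamma}\ln\frac1\epsilon \tag{1}$$

segments to go from duality gap 2 to an $\epsilon$-optimal point. On every problem with at most $n$ variables, $10K$ chords of the central path suffice. The lower bound concerns methods whose whole trajectory stays in $\mathcal N(\gamma)$. It depends on the scaling of the variables, so we treat the standard starting pair $x=s=e$ separately.

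The example borrows two devices. Its chain of stages, each of which doubles the number of oscillations, is a variant of the construction in [1]. Kaul and Végh [10] explain that construction as an approximation of the square root, and a similar folding occurs in Ben-Tal and Nemirovski [4]. Bending a path by repeated constraints is the idea of [7]. Our contribution is to control the trajectory through one property that all ranks share: large primal variables have small dual slacks. Repetitions on many different scales make this property strong enough to give the exact order.

Section 2 introduces $\mathcal N(\gamma)$. Section 3 constructs the example and proves its properties. Section 4 contains the upper and lower bounds, and Section 5 discusses their scope. The Appendix deals with scaling.

*Notation:* The all-one vector is $e$, and the exponential function is written $\exp$. The diagonal matrix with diagonal $x$ is $X$. When a primal variable has a name, such as $w$, its dual slack is written $s[w]$. All curves are continuous and defined on a compact interval.

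## 2. $r$-PATHS AND ORDERED PAIRS

We work with the problems

$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

As in [6], $A$ has full row rank, and the feasible set of $(P)$ is bounded and contains a positive vector. A feasible pair $(x,s)$ has duality gap $x^Ts=c^Tx-b^Ty$.

For $r\ge0$, the $r$-path consists of the feasible pairs with $X^{r+1}s=\mu e$, $\mu>0$. The distance of a positive feasible pair to this path can be measured by

$$\kappa_r(x,s):=\frac{\max_i x_i^{r+1}s_i}{\min_i x_i^{r+1}s_i}.$$

The following notion does not mention the rank. Let $\gamma\ge1$. A feasible pair $(x,s)$ with $s>0$ is called *$\gamma$-ordered* if

$$x_j>\gamma x_i\ \Longrightarrow\ s_j\le\gamma s_i\qquad\text{for all } i,j. \tag{2}$$

We then call $s$ a *certificate* for $x$. The set of feasible points that have a certificate is denoted by $\mathcal N(\gamma)$.

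The first lemma shows how large this set is. Part (b) rests on a classical inequality of Schur [11].

**LEMMA 1:** *The set $\mathcal N(\gamma)$ is closed. A positive feasible pair $(x,s)$ is $\gamma$-ordered in each of the following cases.*

*(a) $\kappa_r(x,s)\le\gamma^2$ for some $r\ge0$.*

*(b) There is a differentiable convex function $F$ on the positive orthant, invariant under permutations of the variables, and a minimizer $x^F>0$ of $c^Tx/\mu+F(x)$ subject to $Ax=b$, where $\mu>0$, such that*

$$s=-\mu\nabla F(x^F)\qquad\text{and}\qquad \max_i\,(x_i/x_i^F)\le\gamma\min_i\,(x_i/x_i^F).$$

*Proof:* Let $x^\nu\in\mathcal N(\gamma)$ converge to $x$. For large $\nu$, every strict inequality $x_j>\gamma x_i$ also holds for $x^\nu$. A certificate for $x^\nu$ is then a certificate for $x$. So $\mathcal N(\gamma)$ is closed.

Now let $x_j>\gamma x_i$. In case (a) we get $s_j/s_i\le\gamma^2(x_i/x_j)^{r+1}\le\gamma$.

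In case (b) we get $x_j^F>x_i^F$. Apply the monotonicity of $\nabla F$ to $x^F$ and to the point obtained from it by exchanging coordinates $i$ and $j$. By symmetry this gives

$$\big(\partial_jF(x^F)-\partial_iF(x^F)\big)\big(x_j^F-x_i^F\big)\ge0.$$

Hence $s_j\le s_i$. □

In (b), the vector $-\mu\nabla F(x^F)$ satisfies the dual equations by the optimality conditions. So $\mathcal N(1)$ contains the path of every such $F$ with negative gradient. It contains all $r$-paths and, being closed, their limits as $\mu\to\infty$ or $r\to\infty$.

Next we consider the Newton steps of [6]. There the distance to the $r$-path is

$$\delta_r(x,\mu)=\min_{y,s}\left\{\left\|X^{-r/2}\left(X^{r+1}s/\mu-e\right)\right\|_2:\ A^Ty+s=c\right\}.$$

Let $s$ be the minimizer and put $\psi=X^{r+1}s/\mu-e$. By [6, equation (11)], the Newton step is $\Delta x=-X\psi/(r+1)$. Under the normalization $x\le e$ of [6] we have $\|\psi\|_\infty\le\delta_r(x,\mu)$, and the short-step analysis there takes steps at $\delta_r\le11/16$. The next lemma covers such steps, however $r$ and $\mu$ are selected.

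**LEMMA 2:** *If $\|\psi\|_\infty\le3/4$, then the segment from $x$ to $x+\Delta x$ lies in $\mathcal N(7)$.*

*Proof:* We have $s>0$ and $\kappa_r(x,s)\le7$. A point $x'$ of the segment satisfies $1/4\le x_i'/x_i\le7/4$ for all $i$, so it is feasible. If $x_j'>7x_i'$, then $x_j>x_i$, and therefore $s_j\le7s_i$. □

## 3. PROPERTIES OF THE EXAMPLE

Put $\omega=\ln(5\gamma^2)$. Throughout this section we assume

$$n\ge1000,\qquad\gamma\ge2,\qquad16\,\omega\le\ln(1/\epsilon)\le2^{n/30}. \tag{3}$$

The example is a chain of *stages*. A stage has two inputs $u,v$ and two outputs $u',v'$. Its parameters are a real number $h>0$ and positive integers $m,N_1,\dots,N_m$. With $a=\exp h$, define the linear forms

$$\ell_i=\tfrac12\left(a^{i-m}u+a^{-i-m}v\right),\qquad i=-m,\dots,m.$$

Let $I(u')$ be the set of even indices in this range, and $I(v')$ the set of odd indices. For each output $w\in\{u',v'\}$ the stage has the equations

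$$w+p_i=\ell_i\quad(i\in I(w)),\qquad\qquad z^w_{l,1}+\dots+z^w_{l,N_l}=2\gamma w\quad(l=1,\dots,m). \tag{4}$$

The outputs, the $p_i$ and the $z^w_{l,\nu}$ are new nonnegative variables.

For positive $u,v$ we call $\theta=\frac12\ln(v/u)$ the *angle* of $(u,v)$. In terms of the angle,

$$\ell_i=g\cosh(ih-\theta),\qquad\text{where } g=a^{-m}\sqrt{uv}. \tag{5}$$

We now choose the parameters. Let

$$h_*=2\operatorname{arsinh}(2\gamma/\sqrt n),\qquad m_*=\lceil\omega/h_*\rceil,\qquad H=m_*h_*.$$

We have $\exp h_*\le2\cosh h_*=2+16\gamma^2/n\le5\gamma^2$. By the concavity of arsinh we also have $h_*\ge2\operatorname{arsinh}(2\gamma)/\sqrt n\ge\omega/\sqrt n$. Hence

$$h_*\le\omega,\qquad m_*\le\sqrt n+1,\qquad\omega\le H\le2\omega. \tag{6}$$

By (3) and (6) there is an integer $k$, with $0\le k\le n/30$, such that

$$2^{k+3}H\le\ln(1/\epsilon)<2^{k+4}H. \tag{7}$$

Put $H_k=H$, and $H_{j-1}=2H_j+\omega$ for $j=k,\dots,1$. Then $H_0=2^k(H+\omega)-\omega$, and so

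$$4H_0+\omega\le\ln(1/\epsilon). \tag{8}$$

There are $k+1$ stages. Stage $j$ has inputs $u_{j-1},v_{j-1}$ and outputs $u_j,v_j$.

- For $j=1,\dots,k$, its parameters are $m=1$, $h=H_{j-1}$ and $N_1=1$.
- For $j=k+1$, they are $m=m_*$, $h=h_*$ and $N_l=\left\lfloor \dfrac{n}{4(2l-1)^2}\right\rfloor+1$.

Note that $mh=H_{j-1}$ in every stage $j$. The input $u_0$ is a variable, and $v_0$ is the constant $\exp(-\omega-2H_0)$. With one more variable $f$, the example is

$$(E)\qquad\min\{u_0:\ u_0+2\gamma f=1,\ \text{(4) holds in every stage, all variables}\ge0\}.$$

From now on $A,b,c$ denote its data, except in Section 4.1 and the Appendix. We first check that $(E)$ satisfies our standing assumptions.

**LEMMA 3:** *Problem $(E)$ has at most $n-2$ variables, its matrix has full row rank, and its optimal value is 0. Every feasible $x$ satisfies $x\le2\gamma e$. There is a feasible $\bar x\ge(\epsilon^2/n)e$ with $c^T\bar x=1/2$.*

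*Proof:* Each of the first $k$ stages has 7 variables. The last stage has $2m_*+3+2\sum N_l$ variables, and $2\sum N_l\le2m_*+\pi^2n/16$. So the total is at most

$$5+7k+4m_*+\pi^2n/16\le0.851\,n+4\sqrt n+9\le n-2.$$

Every equation contains a variable that occurs in no other equation, which gives the rank. Setting $u_0$ and all outputs to zero gives a feasible point of value 0. Since $u_0,v_0\le1$ and $\ell_i\le\max(u,v)$, the $z$-variables are at most $2\gamma$ and all other variables are at most 1.

To define $\bar x$, take $u_0=1/2$. In each stage set both outputs equal to $\frac12\min_i\ell_i$, and give equal values to the $z$-variables of each equation. By (5), and since $H_{j-1}\ge\ln2$,

$$u_j=v_j\ge\exp(-2H_{j-1})\min(u_{j-1},v_{j-1}).$$

Now $H_0+\dots+H_k\le2H_0$. Hence by (8) all outputs are at least $v_0\exp(-4H_0)\ge\epsilon^2$. Finally $p_i\ge w$, $z^w_{l,\nu}\ge w/n$ and $f=1/(4\gamma)\ge v_0$. □

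Dividing $b$ by $2\gamma$ and multiplying $c$ by $2\gamma$ would give the normalization $x\le e$. This affects neither (2) nor the duality gaps.

The next lemma shows that (2) forces each output to come close to one of its upper bounds.

**LEMMA 4:** *Let $x\in\mathcal N(\gamma)$, and let $w$ be an output of a stage. Let $i\mapsto l(i)$ be a map from $I(w)$ to $\{1,\dots,m\}$ that takes no value more than twice. Then for some $i\in I(w)$,*

$$w\ge\frac{\ell_i}{1+2\gamma^2/N_{l(i)}}.$$

*Proof:* Let $s$ be a certificate for $x$. The variables $z^w_{l,1},\dots,z^w_{l,N_l}$ have identical columns and zero cost, so they have a common dual slack $\sigma_l$. The multiplier of the equation $w+p_i-\ell_i=0$ is $-s[p_i]$, and that of $\sum_\nu z^w_{l,\nu}-2\gamma w=0$ is $-\sigma_l$. The dual equation for $w$ therefore reads

$$s[w]=\sum_{i\in I(w)}s[p_i]-2\gamma\sum_{l=1}^m\sigma_l-\Pi.$$

Here $\Pi$ is a positive combination of the slacks $s[p_i]$ of the next stage, and $\Pi=0$ if there is no next stage. Since $s>0$,

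$$\sum_{i\in I(w)}s[p_i]>2\gamma\sum_{l=1}^m\sigma_l. \tag{9}$$

Suppose the assertion fails. Then $p_i=\ell_i-w>2\gamma^2w/N_{l(i)}$ for every $i\in I(w)$. By (4), one of the variables $z^w_{l(i),\nu}$ is at most $2\gamma w/N_{l(i)}$. So $p_i$ exceeds $\gamma$ times this variable, and (2) gives $s[p_i]\le\gamma\sigma_{l(i)}$. Summing over $i$ contradicts (9). □

Such a map always exists, because $|I(w)|\le m+1\le2m$. As $v_0>0$, induction shows that all outputs are positive on $\mathcal N(\gamma)$. Thus the angles $\theta_j$ of $(u_j,v_j)$ are continuous along any curve in $\mathcal N(\gamma)$ on which $u_0>0$.

We say that a function *sweeps $S$ times with amplitude $G>0$* if there are times $t_0<\dots<t_S$ at which its values alternate in sign and have absolute value at least $G$. It *changes sign $S$ times* if this holds for some $G>0$. The following lemma shows that a stage multiplies the number of sweeps by $2m$.

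**LEMMA 5:** *Consider a curve in $\mathcal N(\gamma)$ on which $u_0>0$, and a stage for which*

$$\rho:=\min_{1\le l\le m}\frac{\cosh((2l-1)h)}{1+2\gamma^2/N_l}>1.$$

*If the angle $\theta$ of the inputs sweeps $S\ge1$ times with amplitude $mh$, then the angle $\theta'$ of the outputs sweeps $2mS$ times with amplitude $\frac12\ln\rho$.*

*Proof:* Consider a time at which $\theta=qh$, where $q$ is an integer with $|q|\le m$. Let $\bar w$ be the output with $q\in I(\bar w)$, and let $w$ be the other output. By (4) and (5), $\bar w\le\ell_q=g$.

For $i\in I(w)$, the number $|i-q|$ is odd and at most $2m$. Define $l(i)$ by $|i-q|=2l(i)-1$. This map is admissible in Lemma 4, and $\ell_i=g\cosh((2l(i)-1)h)$. Hence $w\ge\rho g\ge\rho\bar w$. Consequently

$$\theta'\ge\tfrac12\ln\rho\ \text{ if $q$ is even},\qquad\theta'\le-\tfrac12\ln\rho\ \text{ if $q$ is odd}. \tag{10}$$

Now let $t_0<\dots<t_S$ be the times of the sweeps of $\theta$. In $[t_0,t_1]$, mark the first time at which $\theta$ takes each of the $2m+1$ values $qh$. Do the same in each later interval $[t_\nu,t_{\nu+1}]$, but omit the first of these marks. By the intermediate value theorem this gives $2mS+1$ increasing times, and $q$ changes by exactly 1 from each to the next. The lemma follows from (10). □

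The last lemma of this section locates the starting point of a trajectory.

**LEMMA 6:** *If $(x,s)$ is a $\gamma$-ordered pair of $(E)$ with $x^Ts\ge2$, then $c^Tx\ge1/(5\gamma^2)$.*

*Proof:* Suppose that $u_0<1/(5\gamma^2)$. Then $f=(1-u_0)/(2\gamma)>\gamma u_0$, so $s[f]\le\gamma s[u_0]$. With the parameters and variables of stage 1, put

$$\varphi=\frac{s[f]}{2\gamma},\qquad\Pi_u=\frac12\sum_{i=-m}^m a^{i-m}s[p_i],\qquad\Pi_v=\frac12\sum_{i=-m}^m a^{-i-m}s[p_i].$$

The dual equation for $u_0$ is $s[u_0]=1+\varphi-\Pi_u$. Since $s[u_0]\ge2\varphi$, we get $\varphi+\Pi_u\le1$.

Moreover $\Pi_v\le a^{2m}\Pi_u$, and $v_0a^{2m}=\exp(-\omega)\le1$. Therefore

$$-b^Ty=\varphi+v_0\Pi_v\le\varphi+\Pi_u\le1.$$

It follows that $x^Ts=u_0-b^Ty<2$. □

## 4. PATH-FOLLOWING WITH VARYING RANK

### 4.1. Upper Bound

We first record what rank 0 achieves on an arbitrary problem. The proof is a standard use of orthogonality.

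**THEOREM 1:** *Let $(P)$ have at most $n$ variables, and let $\gamma>1$. Let $(x,s)$ and $(x',s')$ be the pairs of the central path with parameters $\mu>\mu'$. If*

$$\ln(\mu/\mu')\le4\operatorname{arsinh}\sqrt{(\gamma^2-1)/n},$$

*then $\kappa_0\le\gamma^2$ on the segment between them. In particular, if (3) holds, at most $10K$ segments in $\mathcal N(\gamma)$ lead from the central pair with gap 2 to the central pair with gap $\epsilon$.*

*Proof:* We may assume that there are exactly $n$ variables, since the hypothesis is weaker for smaller $n$. The numbers $d_i=x_is_i'+x_i's_i$ are at least $2\sqrt{\mu\mu'}$. Since $(x-x')^T(s-s')=0$, their sum is $n(\mu+\mu')$. Hence

$$0\le d_i-2\sqrt{\mu\mu'}\le n\left(\sqrt\mu-\sqrt{\mu'}\right)^2.$$

At the point of the segment with weights $1-\lambda$ and $\lambda$, the $i$-th product equals

$$Q+\lambda(1-\lambda)\left(d_i-2\sqrt{\mu\mu'}\right),\qquad Q=\left((1-\lambda)\sqrt\mu+\lambda\sqrt{\mu'}\right)^2.$$

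As $Q\ge4\lambda(1-\lambda)\sqrt{\mu\mu'}$, we obtain

$$\kappa_0\le1+\frac{n(\sqrt\mu-\sqrt{\mu'})^2}{4\sqrt{\mu\mu'}}=1+n\sinh^2\left(\tfrac14\ln\frac{\mu}{\mu'}\right)\le\gamma^2.$$

By Lemma 1 the primal segment lies in $\mathcal N(\gamma)$.

Now assume (3). Then $\ln(2/\epsilon)\le1.015\ln(1/\epsilon)$, and by concavity

$$\operatorname{arsinh}\sqrt{(\gamma^2-1)/n}\ge\tfrac{\sqrt3}{4}\operatorname{arsinh}(2\gamma/\sqrt n).$$

So the number of segments needed is at most $9.4K+1$. This is at most $10K$, because $K=\ln(1/\epsilon)/(8h_*)\ge2$ by (3) and (6). □

### 4.2. Lower Bound

We can now prove the main result. No continuity is required of the certificates, so the rank or the barrier may change arbitrarily from one point of the curve to another.

**THEOREM 2:** *Assume (3). Consider a curve in the set $\mathcal N(\gamma)$ of problem $(E)$ that ends at a point with $c^Tx\le\epsilon$. Suppose that its starting point has a certificate with duality gap at least 2 or, more generally, satisfies $c^Tx\ge1/(5\gamma^2)$. Then $v_{k+1}-u_{k+1}$ changes sign more than $K$ times along the curve, where $K$ is given by (1).*

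*Consequently, if the curve consists of polynomial arcs of degree at most $d$, it has more than $K/d$ arcs. In particular, a polygonal line has more than $K$ segments.*

*Proof:* By Lemma 6 we have $u_0\ge\exp(-\omega)$ at the start, so $\theta_0\le-H_0$ there. Stop the curve when $u_0$ first equals $\epsilon$. At that time, by (8),

$$\theta_0=\tfrac12\left(\ln(1/\epsilon)-\omega-2H_0\right)\ge H_0.$$

Thus $\theta_0$ sweeps once with amplitude $H_0$.

For a stage $j\le k$ we have

$$\rho=\frac{\cosh H_{j-1}}{1+2\gamma^2}\ge\exp(H_{j-1}-\omega)=\exp(2H_j).$$

By Lemma 5 and induction, $\theta_j$ sweeps $2^j$ times with amplitude $H_j$, for $j=0,\dots,k$.

For the last stage, the convexity of sinh on $[0,\infty)$ gives

$$\cosh((2l-1)h_*)-1=2\sinh^2\frac{(2l-1)h_*}{2}\ge\frac{8\gamma^2(2l-1)^2}{n}>\frac{2\gamma^2}{N_l}.$$

So $\rho>1$, and by Lemma 5 the angle $\theta_{k+1}$ changes sign $S=2^{k+1}m_*$ times. The same holds for $v_{k+1}-u_{k+1}$. By (7),

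$$S=\frac{2^{k+1}H}{h_*}>\frac{\ln(1/\epsilon)}{8h_*}=K.$$

For the second assertion, let $t_0<\dots<t_S$ be times of alternating sign. Let $\tau_\nu\in(t_{\nu-1},t_\nu)$ be the first zero of $v_{k+1}-u_{k+1}$ after $t_{\nu-1}$. Assign $\tau_\nu$ to the arc that is traversed just before it. On that arc, $v_{k+1}-u_{k+1}$ is a nonzero polynomial of degree at most $d$. Hence each arc receives at most $d$ of these $S$ zeros. □

The gap on an $r$-path is $\mu\sum x_i^{-r}$, which tends to infinity with $\mu$. So the hypothesis on the starting point holds on every $r$-path for large $\mu$, and also at its limit for $\mu\to\infty$, the $r$-center.

### 4.3. Starting at the All-One Pair

In practice a problem is often transformed so that $x=s=e$ is a feasible pair. This pair lies on all $r$-paths. Theorem 2 has no direct analogue for such problems (*see* Appendix A.2). We show that the lower bound nevertheless holds near the $r$-paths if the dual solution also moves continuously.

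Let $(E)$ have $n_0$ variables, and put $\alpha=\epsilon^8$. We apply the usual transformation with two artificial variables (*see* Monteiro and Adler [12]) to the data $A,\alpha b,\alpha c$:

$$(\hat E)\qquad\begin{aligned}\min\quad&\alpha c^Tx+\xi\\ \text{subject to}\quad&Ax+(\alpha b-Ae)\,\xi=\alpha b,\\ &(e-\alpha c)^Tx+\zeta=n_0+1-\alpha,\qquad x,\xi,\zeta\ge0.\end{aligned}$$

This problem has at most $n$ variables. The last equation bounds $x$ and $\zeta$, and then the row that comes from $u_0+2\gamma f=1$ bounds $\xi$. The dual slacks $s,s_\xi,s_\zeta$ are characterized by

$$s-s_\zeta e=\alpha(1-s_\zeta)c-A^Ty,\qquad s_\xi=1-(\alpha b-Ae)^Ty. \tag{11}$$

Since $c^Te=1$, the all-one vector is primal feasible. With $y=0$ it is also dual feasible.

**THEOREM 3:** *Let $\beta\ge1$ and $\gamma=2\beta$. Assume (3) and $\epsilon\le1/n$. Consider a curve of positive feasible primal-dual pairs of $(\hat E)$, from the all-one pair to a pair with duality gap at most $\epsilon^{18}$. Suppose that every pair on it satisfies $\kappa_r\le\beta$ for some finite $r\ge0$, which may depend on the pair in any way. Then $v_{k+1}-u_{k+1}$ changes sign more than*

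$$K\ge\frac{\sqrt n}{64\beta}\ln\frac1\epsilon$$

*times. If the primal part of the curve is polygonal, it has more than $K$ segments.*

*Proof:* We map a final part of the curve to a curve for $(E)$ to which Theorem 2 applies. Put $\tau=\epsilon^4$. The numerical estimates below follow from $\epsilon\le1/n$ and $\epsilon\le(5\gamma^2)^{-16}$. For any two coordinates of a pair $(\hat x,\hat s)$ with $\kappa_r\le\beta$ we have

$$\hat s_j\le\beta\,(\hat x_i/\hat x_j)^{r+1}\,\hat s_i. \tag{12}$$

*Step 1: the final part.* Every feasible $x$ of $(E)$ gives a feasible point $(\alpha x,0,\zeta)$ of $(\hat E)$ with value $\alpha^2c^Tx$, where by Lemma 3

$$\zeta\ge n_0+1-\alpha-2\gamma\alpha n_0\ge1.$$

Hence $(\hat E)$ has optimal value 0, and the dual objective at the end of the curve is at least $-\epsilon^{18}$. Pair this dual solution with the point obtained from the vector $\bar x\ge\epsilon^3e$ of Lemma 3. The duality gap of this pair gives

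$$\alpha\bar x^Ts+s_\zeta\le\alpha^2/2+\epsilon^{18}\le\alpha^2.$$

So $M:=\max(s_\zeta,s_1,\dots,s_{n_0})$ is at most $\epsilon^5<\tau$ at the end. At the start $M=1$. Let $t^*$ be the last time at which $M=\tau$. From now on we consider only times $t\ge t^*$, for which $M\le\tau$.

*Step 2: the primal image.* By (11), $\|A^Ty\|_1\le\alpha+n_0\tau\le1/2$. Since $b=A\bar x$ and $\|\alpha\bar x-e\|_\infty\le1$, it follows that

$$s_\xi=1-(\alpha\bar x-e)^TA^Ty\ge1/2.$$

If $x_i\le\xi$ for some $i$, then (12) would give $s_\xi\le\beta\tau<1/2$. Hence $x-\xi e>0$. We also have $A(x-\xi e)=\alpha(1-\xi)b$, and the row $u_0+2\gamma f=1$ shows that $\xi<1$. Therefore

$$\tilde x:=\frac{x-\xi e}{\alpha(1-\xi)}$$

is feasible for $(E)$ and depends continuously on $t$.

The last equation of $(\hat E)$ gives

$$\zeta-\xi=(1-\xi)\left(n_0+1-\alpha-\alpha(e-\alpha c)^T\tilde x\right)\ge1-\xi.$$

Put $R=\zeta/\xi>1$ and $\eta=2\gamma\alpha$. Using $\tilde x\le2\gamma e$ we obtain

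$$x_i/\xi\le1+\eta(R-1),\qquad i=1,\dots,n_0. \tag{13}$$

*Step 3: the dual image.* We claim that $(\zeta/x_i)^{r+1}\ge2\beta$ for all $i$. By (12), $R^{r+1}\ge s_\xi/(\beta s_\zeta)\ge1/(2\beta\tau)$. There are two cases.

- If $\eta(\sqrt R+1)\le1$, then (13) gives $x_i/\xi\le\sqrt R$. Hence $(\zeta/x_i)^{r+1}\ge R^{(r+1)/2}\ge(2\beta\tau)^{-1/2}\ge2\beta$.
- Otherwise $\sqrt R>1/(2\eta)$, and (13) gives $x_i/\zeta\le1/R+\eta\le2\eta\le1/(2\beta)$.

This proves the claim. By (12) we get $s_\zeta\le s_i/2$ for all $i$. So, by (11),

$$\tilde s:=\frac{s-s_\zeta e}{\alpha(1-s_\zeta)}$$

is positive and dual feasible for $(E)$. If $\tilde x_j>\gamma\tilde x_i$, then $x_j>x_i$, and so $s_j\le\beta s_i$. This implies $\tilde s_j\le2\beta\tilde s_i$. Thus $(\tilde x,\tilde s)$ is $\gamma$-ordered.

*Step 4: the end points.* At time $t^*$ some $s_i$ equals $\tau$, because $s_\zeta$ is smaller than all $s_i$. Then $\tilde s_i\ge\tau/(2\alpha)=\epsilon^{-4}/2$, and

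$$\tilde x^T\tilde s=\bar x^T\tilde s+c^T(\tilde x-\bar x)\ge\frac1{2\epsilon}-\frac12\ge2.$$

At the end of the curve $\alpha c^Tx+\xi\le\epsilon^{18}$. Hence $c^T\tilde x\le2\epsilon^{18}/\alpha^2\le\epsilon$.

So Theorem 2 applies to the curve $\tilde x$. A difference of two coordinates has the same sign in $x$ as in $\tilde x$, which gives the sign changes. The segments are counted as in Theorem 2. □

For fixed $\beta>1$ this bound also has the right order, by Theorem 1 with $\gamma^2=\beta$.

## 5. CONCLUDING REMARKS

In the range (3), the freedom to choose and to change the rank improves the worst-case number of segments in $\mathcal N(\gamma)$ by at most a factor 10. The same holds if all the symmetric barriers of Lemma 1 are allowed. This confirms the preference for $r=0$ expressed in [6], although a positive rank can be far better on individual problems. Polynomial extrapolation of degree $d$, in the spirit of Fiacco and McCormick [8], saves at most a further factor $d$ as long as the arcs stay in $\mathcal N(\gamma)$.

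For $\ln(1/\epsilon)=2^{n/30}$ and any $\gamma\ge2$ with $\ln(5\gamma^2)\le2^{n/60}$, inequality (6) gives $K\ge2^{n/60}/8$. So no method that moves along segments in $\mathcal N(\gamma)$ has an iteration bound polynomial in $n$ alone, even if $\gamma$ is doubly exponential. As in [1] and [3], the data then have exponentially many digits.

Some upper limit on $\ln(1/\epsilon)$ is necessary. Allamigeon, Dadush, Loho, Natura and Végh [2, Theorem 1.6] follow the central path to an exact optimum in $O(2^nn^{1.5}\ln n)$ iterations.

Two kinds of methods are not covered. The first uses unrestricted separate weights for the variables, which can place any interior point on a path. The second leaves $\mathcal N(\gamma)$, as the inner iterations of the long-step algorithm of [6] may do. We do not know the worst case of that algorithm when it is given the best rank for each problem.

## APPENDIX

### A.1. A POSITIVE RANK CAN BE MUCH BETTER THAN RANK 0

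A positive diagonal scaling replaces $x_i$ by $d_ix_i$ and $s_i$ by $s_i/d_i$. It preserves $\kappa_0$, and it maps self-concordant barriers to self-concordant barriers. For positive ranks its effect can be drastic.

**LEMMA 7:** *Let $(P)$ have a unique optimal solution $x^*$. Let $x^0>0$ be feasible, and let $r>0$ and $\beta>1$. There is a scaling after which every point $x(\lambda)=x^*+\lambda(x^0-x^*)$, $0<\lambda\le1$, belongs to a positive feasible pair with $\kappa_r\le\beta$.*

*Proof:* Let $B$ be the support of $x^*$. As $x^*$ is a vertex, the columns of $A_B$ are independent. By strict complementarity there is a dual optimal $(y^*,s^*)$ with $s_i^*>0$ exactly for $i\notin B$.

The vector $w(\lambda)$ with entries $(\lambda/x_i(\lambda))^{r+1}$, $i\in B$, is bounded on $(0,1]$. For small $\tau>0$ put

$$y(\lambda)=y^*-\tau A_B(A_B^TA_B)^{-1}w(\lambda),\qquad s(\lambda)=c-A^Ty(\lambda).$$

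Then $s_B(\lambda)=\tau w(\lambda)$, and $s_i(\lambda)=s_i^*+O(\tau)$ for $i\notin B$, uniformly in $\lambda$. Hence

$$\frac{x_i(\lambda)^{r+1}s_i(\lambda)}{\lambda^{r+1}}=\begin{cases}\tau,&i\in B,\\ (x_i^0)^{r+1}s_i^*\,(1+O(\tau)),&i\notin B.\end{cases}$$

Scaling multiplies these numbers by $d_i^r$. Choose $d_i^{-r}=\tau$ for $i\in B$, and $d_i^{-r}=(x_i^0)^{r+1}s_i^*$ otherwise. Then $\kappa_r=1+O(\tau)$ on the whole segment, and it remains to take $\tau$ small. □

The example of [3] has a unique optimum, so Lemma 7 applies to its standard form. After the scaling it is still exponentially hard for self-concordant barriers, while one segment suffices near the $r$-path.

### A.2. PROBLEMS FOR WHICH $e$ IS FEASIBLE

The last lemma explains why Theorem 3 uses a narrower model than Theorem 2.

**LEMMA 8:** *If $e$ is feasible for $(P)$, then $\mathcal N(1)$ contains a segment from $e$ to an optimal solution.*

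*Proof:* Let $x^*$ be a limit point of the central path as $\mu\to0$. It is optimal, and it lies in $\mathcal N(1)$ by Lemma 1. For $x=(1-\lambda)e+\lambda x^*$ with $0\le\lambda\le1$, the inequality $x_j>x_i$ implies $x_j^*>x_i^*$. So a certificate for $x^*$ is also a certificate for $x$. □

## REFERENCES

1. X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT and M. JOSWIG, Log-Barrier Interior Point Methods Are Not Strongly Polynomial, *SIAM Journal on Applied Algebra and Geometry*, 2018, *2*, pp. 140-178.
2. X. ALLAMIGEON, D. DADUSH, G. LOHO, B. NATURA and L. A. VÉGH, Interior Point Methods Are Not Worse than Simplex, arXiv:2206.08810.
3. X. ALLAMIGEON, S. GAUBERT and N. VANDAME, No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial, *Proceedings of STOC*, 2022; arXiv:2201.02186.
4. A. BEN-TAL and A. NEMIROVSKI, On Polyhedral Approximations of the Second-Order Cone, *Mathematics of Operations Research*, 2001, *26*, pp. 193-205.
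5. C. W. CARROLL, The Created Response Surface Technique for Optimizing Nonlinear Restrained Systems, *Operations Research*, 1961, *9*, pp. 169-184.
6. D. DEN HERTOG, C. ROOS and T. TERLAKY, Inverse Barrier Methods for Linear Programming, *RAIRO Recherche opérationnelle*, 1994, *28*, pp. 135-163.
7. A. DEZA, E. NEMATOLLAHI and T. TERLAKY, How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds, *Mathematical Programming*, 2008, *113*, pp. 1-14.
8. A. V. FIACCO and G. P. MCCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.
9. C. C. GONZAGA, An Algorithm for Solving Linear Programming Problems in $O(n^3L)$ Operations, In *Progress in Mathematical Programming*, N. Megiddo ed., Springer, New York, 1989, pp. 1-28.
10. M. KAUL and L. A. VÉGH, Markov Decision Processes Have Exponential Straight Line Complexity, arXiv:2612.34243, 2026.
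11. A. W. MARSHALL and I. OLKIN, *Inequalities: Theory of Majorization and Its Applications*, Academic Press, New York, 1979.
12. R. D. C. MONTEIRO and I. ADLER, Interior Path Following Primal-Dual Algorithms, Part I: Linear Programming, *Mathematical Programming*, 1989, *44*, pp. 27-41.
13. M. MUT and T. TERLAKY, *A Tight Iteration-Complexity Upper Bound for the MTY Predictor-Corrector Algorithm via Redundant Klee–Minty Cubes*, Technical Report, Lehigh University, 2014.
14. J. RENEGAR, A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming, *Mathematical Programming*, 1988, *40*, pp. 59-93.
15. M. ZONG, Y. T. LEE and M.-C. YUE, Short-Step Methods Are Not Strongly Polynomial-Time, arXiv:2201.02768, 2022.
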